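# Accuracy at Termination of MM Algorithms for Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The MM algorithm of Hunter and Lange perturbs the quantile regression objective by an amount $\epsilon$ and stops when its surrogate function falls by less than a tolerance $\tau$. We study how far the objective at the returned point exceeds its minimum as $\tau\to0$. The setting is a linear model with continuously distributed random covariates and errors, at least two parameters, and a fixed sample size, under mild restrictions on the distributions, sample size, and quantile level. With the recommended $\epsilon$, the expected excess is at least a constant times $[\ln(1/\tau)]^{-6}$, so no positive power of $\tau$ bounds it. With the best $\epsilon$, it has order $\tau^{2/3}$ up to logarithmic factors. The corresponding exponents for the hyperbolic and Huber perturbations are $4/7$ and $1/2$. A square-root perturbation attains order $\tau\ln(1/\tau)$ under the same stopping rule. This order is optimal among convex reweighting schemes whose perturbation is bounded by a positive power of $\tau$.

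**Key words and phrases:** average-case analysis, iteratively reweighted least squares, $L_1$ regression, lower bound, stopping rule.

## 1 Introduction

It has been known at least since Kuhn (1973) that reweighted averaging can stick at a data point that is not a median. The sample $0,0,0,1,4$ shows how. Hunter and Lange (2000) update an estimate of the median by

$$\mu^{k+1}=\frac{\sum_i y_i/w_i^k}{\sum_i 1/w_i^k},\qquad w_i^k=\epsilon+|y_i-\mu^k|.$$

They start at the least squares estimate and stop when a quadratic surrogate falls by less than $\tau$. Their Proposition 5 bounds the cost of the perturbation by $\epsilon n|\ln\epsilon|$, and they choose the small constant $\epsilon$ to make this bound equal to $\tau$. In our sample the mean, 1, is a data point. The first decrease is less than $\epsilon$, and the algorithm returns a number within $2\epsilon$ of 1, although the median is 0.

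This example rests on a coincidence. One might expect that, for continuous data, a near coincidence would have probability of order $\tau$ and do little harm on average. We show that this expectation fails in regression. The algorithm can itself drive the wrong residual exponentially close to zero, and it does so with probability at least a negative power of $\ln(1/\tau)$. We then determine how much can be gained by changing $\epsilon$ or the form of the perturbation.

Earlier analyses of reweighted least squares mainly concern convergence. Osborne (1985) treats local convergence, Beck (2015) gives a sublinear rate under fixed smoothing, and Kümmerle et al. (2021) give a global linear rate under a null space condition. The closest negative results are those of Straszak and Vishnoi (2016), who construct a start from which the unperturbed iteration hits a wrong zero exactly, and Aravkin et al. (2019), who construct failures of an adaptive smoothing schedule. It is also a familiar warning that lack of progress need not mean convergence (Lindstrom and Bates, 1988). We know of no earlier lower bound on the expected error of this algorithm at termination. Our results do not contradict the propositions of Hunter and Lange, which concern limits and exact minimizers.

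Section 2 describes the algorithms, and Section 3 states the results. Section 4 explains the construction behind the main lower bound. Section 5 discusses consequences and limitations, and the appendix contains the proofs.

## 2 Perturbed MM Algorithms

Let $X$ be an $n\times p$ matrix of rank $p$ with rows $x_i$, and write $r_i=y_i-x_i\theta$. For $q\in(0,1)$ and $s=2q-1$, a regression quantile $\hat\theta$ (Koenker and Bassett, 1978) minimizes

$$L(\theta)=\frac12\sum_{i=1}^n(|r_i|+sr_i).$$

Call a positive, continuous, even function $w$ a *denominator* if $w(r)$ and $\psi(r)=r/w(r)$ are nondecreasing on $[0,\infty)$ and $\psi(r)\to1$ as $r\to\infty$. A denominator defines the convex loss $\frac12[sr+\int_0^r\psi]$. Let $L_w$ be the sum of this loss over the residuals, and put $w_i^k=w(r_i^k)$. Comparison of derivatives shows that

$$Q(\theta\mid\theta^k)=\frac14\sum_{i=1}^n\Big(\frac{r_i^2}{w_i^k}+2sr_i\Big)+\text{constant}$$

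majorizes $L_w$ at $\theta^k$. The next iterate minimizes $Q$. In terms of the multipliers $u_i^k=r_i^{k+1}/w_i^k$, the normal equations are

$$\sum_{i=1}^n(u_i^k+s)x_i=0,\tag{1}$$

and the surrogate falls by

$$D_k=\frac14\sum_{i=1}^n\frac{(r_i^{k+1}-r_i^k)^2}{w_i^k}=\frac14\sum_{i=1}^nw_i^k\,[u_i^k-\psi(r_i^k)]^2.\tag{2}$$

Following criterion (22) of Hunter and Lange, we stop at the first $k$ with $D_k<\tau$ and return $\tilde\theta=\theta^{k+1}$. Such a $k$ exists because $L_w$ is bounded below and falls by at least $D_k$ at each step. Arithmetic is exact throughout. Our subject is the excess

$$\mathcal E=L(\tilde\theta)-L(\hat\theta).$$

Three standard perturbations belong to the family

$$w(r)=(|r|^a+\epsilon^a)^{1/a},\qquad 1\le a\le\infty,\quad 0<\epsilon\le1.\tag{3}$$

The case $a=1$ is the algorithm of Hunter and Lange. The case $a=2$ uses the hyperbolic approximation of El-Attar et al. (1979). The case $a=\infty$, meaning $w(r)=\max(|r|,\epsilon)$, uses the Huber function, as do Madsen and Nielsen (1990). We also consider the square-root perturbation

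$$w(r)=\big(\sqrt{|r|}+2\sqrt\tau\big)^2.\tag{4}$$

## 3 Accuracy Results

Our probabilistic statements use the following assumptions.

**(A1)** The rows are independent and identically distributed, with $x_i=\xi_i$ or, in a model with an intercept, $x_i=(1,\xi_i)$. The vector $\xi_i$ has finite mean and a density that is bounded away from zero on some open ball. Its projections on unit vectors have uniformly bounded densities.

**(A2)** The responses are $y_i=x_i\theta^\circ+e_i$. The errors are independent and identically distributed, are independent of $X$, and have finite mean and a positive continuous density on the line. The start $\theta^0$ is either the least squares estimate or a nonrandom vector.

**(A3)** We have $p\ge2$, $n\ge2p+4$, and $1<nq<n-1$. If $p=2$ and the model has an intercept, then $nq$ is not an integer.

These assumptions allow normal covariates and errors. They also cover every linear test problem in Figure 3 of Hunter and Lange, where the covariates are uniform and the errors are normal.

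The letters $c$ and $C$ denote positive constants. They may depend on $n,p,q,a$, the model, and the starting rule, but not on $\epsilon$ or $\tau$. The same is true of the threshold implicit in "small $\tau$." Put

$$\ell=\ln(1/\tau),\qquad \chi=(\tau/\epsilon)^{a/(2a-1)},\qquad \chi_0=\min(\chi,1/\ell).$$

Exponents at $a=\infty$ are interpreted as limits.

**Proposition 1** *Assume (A1)–(A3) and use denominator (3). For small $\tau$ and every $\epsilon$ satisfying $\epsilon\le\chi_0^2\ell^{-4}$,*

$$\Pr\big(\mathcal E\ge c\chi_0\ell^{-1}\ \text{ and }\ \|\tilde\theta-\hat\theta\|\ge c\big)\ \ge\ c\chi_0\ell^{-3}.$$

If $\epsilon\le\tau$, as under the recommended tuning, then $\chi_0=1/\ell$ and the condition on $\epsilon$ holds for small $\tau$. Thus $\mathrm E(\mathcal E)\ge c\ell^{-6}$. Moreover, with probability at least $c\ell^{-4}$, the coefficients are wrong by an amount that does not shrink with the tolerance.

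The next proposition gives upper bounds for arbitrary data.

**Proposition 2** *Let $X$ have rank $p$, let $y$ and $\theta^0$ be arbitrary, and put $d=\|X(\tilde\theta-\hat\theta)\|_1$. Then $\mathcal E\le n\epsilon+\chi d$ for denominator (3), and $\mathcal E\le3\sqrt{n\tau d}$ for denominator (4).*

For family (3), the lower and upper bounds on the expected excess agree up to logarithmic factors for every $\epsilon$.

**Proposition 3** *Assume (A1)–(A3) and use denominator (3). For small $\tau$ and all $\epsilon\in(0,1]$,*

$$c\,(\epsilon+\chi_0^2\ell^{-4})\ \le\ \mathrm E(\mathcal E)\ \le\ C\,[\epsilon+\min(1,\chi^2)].\tag{5}$$

*Consequently,*

$$c\,\tau^{2a/(4a-1)}\ell^{-2}\ \le\ \inf_{0<\epsilon\le1}\mathrm E(\mathcal E)\ \le\ C\,\tau^{2a/(4a-1)}.\tag{6}$$

*The upper bound in (6) holds at $\epsilon=\tau^{2a/(4a-1)}$.*

The perturbation of Hunter and Lange therefore has the best exponent in the family, namely $2/3$. Leaving the family permits a further improvement, whose order we can determine exactly.

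**Proposition 4** *Assume (A1)–(A3).*

*(a) For denominator (4) and small $\tau$, we have $\mathrm E(\mathcal E)\le C\tau\ell$.*

*(b) For each $\nu>0$ there are $c_\nu,\tau_\nu>0$ with the following property. If $\tau\le\tau_\nu$, then every nonrandom denominator satisfying $w(r)\le r+\tau^\nu$ on $[0,1]$ gives $\mathrm E(\mathcal E)\ge c_\nu\tau\ell$.*

Denominator (4) satisfies the condition in (b) with $\nu=1/3$, so its expected excess has exact order $\tau\ell$. Table 1 collects the rates.

| Perturbation | Tuning | Expected excess |
|---|---|---|
| Hunter–Lange | $\epsilon n\lvert\ln\epsilon\rvert=\tau$ | at least $c\ell^{-6}$ |
| Huber | best $\epsilon$ | $\tau^{1/2}$, up to logarithms |
| Hyperbolic | best $\epsilon$ | $\tau^{4/7}$, up to logarithms |
| Hunter–Lange | best $\epsilon$ | $\tau^{2/3}$, up to logarithms |
| Square root | equation (4) | exact order $\tau\ell$ |

Table 1: Accuracy at termination as $\tau\to0$ under (A1)–(A3).

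## 4 A Trap for the Algorithm

The following informal picture guides the proof of Proposition 1. In simple linear regression, suppose two observations lie about $\eta$ apart. Suppose also that the objective has slope of order $\eta$ as the fitted line rotates about the first observation. The rotation then takes about $1/\eta$ iterations. Each iteration shrinks the first residual by a fixed factor, until that residual has order $\epsilon+e^{-c/\eta}$. Taking $\eta$ of order $1/\ell$ thus produces a residual as small as a power of $\tau$.

When the line reaches the second observation, the best course is to release the first and rotate about the second. We arrange that the first residual can now grow only by a factor of about $1+\delta$ per iteration. The other residuals settle before it has grown appreciably, and the algorithm stops.

The configuration requires three coincidences of size $\eta$ and one of size $\delta$. Its probability is therefore at least of order $\eta^3\delta$. A related effect, in which contraction during one phase delays escape in the next, underlies the saddle-point examples of Du et al. (2017).

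The exponent $2/3$ comes from the same picture. For $a=1$, a positive residual with multiplier $1+\delta$ contributes $(\epsilon+\delta w)^2/(4w)$ to (2). The minimum over $w$ is $\epsilon\delta$, so the stopping rule can overlook a slope as large as $\tau/\epsilon$. Up to logarithms, such a slope occurs with probability $\tau/\epsilon$ and costs $\tau/\epsilon$. Balancing $(\tau/\epsilon)^2$ against the perturbation error $\epsilon$ gives $\tau^{2/3}$.

## 5 Discussion

For the algorithm of Hunter and Lange, the tolerance should be much smaller than the perturbation, which reverses the recommended order. Taking $\tau=\epsilon^{3/2}$ gives expected excess of order $\epsilon$. Alternatively, denominator (4) changes only the formula for the weights and attains the optimal order in Proposition 4. It works because $D_k<\tau$ forces every $|u_i^k|<1$, which is feasibility in the dual linear program.

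One can also change the stopping rule. When all $|u_i^k|\le1$, inequality (18) below gives the computable bound $\mathcal E\le\frac12\sum_i(1-|u_i^k|)|r_i^{k+1}|$. Such dual certificates are standard, and Ene and Vladu (2019) use them in a modified reweighting method. Our lower bounds do not apply to a rule that waits for a certificate.

The results are asymptotic in $\tau$ with $n$ and $p$ fixed. The constants in the lower bounds may be very small, and we make no claim about the frequency of failure at a particular tolerance such as $10^{-6}$. The logarithmic gap in (5) remains open. In particular, we do not prove that the expected excess tends to zero under the recommended tuning. The cases excluded by (A3), including ordinary sample quantiles, also remain open.

## 6 Appendix: Proofs

**Two reference data sets.** The lower bounds use neighborhoods of two explicit data sets. The algorithm is equivariant under invertible linear changes of parameter, translations of the parameter, and the reflection $(y,\theta,q)\mapsto(-y,-\theta,1-q)$. We may therefore assume that $q\le1/2$ and that a nonrandom start is zero.

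Let $N=\lceil nq\rceil-1$. By (A3), $N\ge1$ and $n-p-N\ge3$. Define

$$\bar u_i=\begin{cases}1-2(nq-N)/(p-1),&i<p,\\ 1,&p\le i\le n-N,\\ -1,&i>n-N.\end{cases}$$

If $p=3$ and $\bar u_1=\bar u_2=0$, change these two values to $1/10$ and $-1/10$. In all cases $\sum_i(\bar u_i+s)=0$.

Let $b_1,\dots,b_p$ be the standard row vectors, and put $\bar x_i=b_i$ for $i<p$. In *data set A* put $\bar x_p=b_1$, and in *data set B* put $\bar x_p=b_1+b_p$. With $\zeta=p^{-1}\sum_{i\le p}\bar x_i$, define

$$\bar x_{p+1}=\zeta+v+b_p,\quad \bar x_{p+2}=\zeta+v-b_p,\quad \bar x_{p+3}=\zeta-v,\quad \bar x_j=\zeta\ \ (j>p+3).$$

Here $v$ is the unique vector for which

$$\sum_i(\bar u_i+s)\bar x_i=0.\tag{7}$$

It exists because its coefficient in (7) is $1+s>0$. Both designs have rank $p$.

All these rows lie in the hyperplane $H$ on which the first $p-1$ coordinates sum to 1. Choose an affine bijection from $H$ to a hyperplane missing the origin that carries the rows into the ball of (A1). In a model with an intercept, the target is $\{1\}\times R^{p-1}$. The bijection extends to an invertible linear map. After this change of parameter, the density of a random row is bounded below near each $\bar x_i$. The density is taken on $H$ if there is an intercept and on $R^p$ otherwise. In either case the last coordinate can vary freely.

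If $p=2$, there is no intercept, and $\bar u_1\in\{-1,0\}$, increase $\bar u_1$ slightly and recompute $v$ from (7). The density bound persists. We now have

$$|\bar u_1|<1,\qquad |\bar u_i|<(1+\bar u_1)/2\quad(1<i<p).\tag{8}$$

No $\bar u_i$ is zero, except possibly $\bar u_1$ when $p=2$ and there is an intercept.

For a small constant $\gamma>0$, put $\bar y_i=\gamma$ for $i\le p$. Put $\bar y_{p+3}=20$, and put $\bar y_j=10$ for the other $j$ with $p<j\le n-N$. Give the last $N$ responses the common negative value that makes $\sum_i\bar y_i=0$. Then $\sum_i\bar y_i\bar x_i=0$, so the least squares estimate is zero.

Let $\mathcal N_A$ and $\mathcal N_B$ consist of the data whose entries are within $\gamma^2$ of the respective reference values. On these sets the joint density is bounded below, and either starting rule gives

$$\theta^0=O(\gamma^2),\qquad r_i^0=\gamma+O(\gamma^2)\quad(i\le p).\tag{9}$$

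We always choose $\gamma$ first and then take $\tau$ small. Constants in estimates for the iterates are independent of $\gamma$ until we declare it fixed.

When $x_1,\dots,x_p$ are independent, let $\theta^*$ solve $r_1=\dots=r_p=0$. Put $u_j^*=\bar u_j$ for $j>p$, and determine $u_1^*,\dots,u_p^*$ from $\sum_i(u_i^*+s)x_i=0$. By (1),

$$\sum_i(u_i^k-u_i^*)x_i=0.\tag{10}$$

The sum $\sum_i(u_i^*+s)r_i$ does not depend on $\theta$. Hence, whenever $r_j(\theta^*)$ has sign $\bar u_j$ for all $j>p$,

$$2L(\theta)-2L(\theta^*)=\sum_i(|r_i|-u_i^*r_i).\tag{11}$$

**Proof of Proposition 1:** Denominator (3) is 1-Lipschitz and satisfies $\max(|r|,\epsilon)\le w(r)\le|r|+\epsilon$. Put $\delta=\gamma'\chi_0$, where the small constant $\gamma'$ is chosen in Step 5, and put $\epsilon_+=\epsilon+\tau^3$. Since $\chi_0\ge\tau$, the hypothesis gives $\epsilon_+\le2\chi_0^2\ell^{-4}$.

*Step 1: The event.* For data in $\mathcal N_A$, expand

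$$x_p=\sum_{i<p}m_ix_i+\eta b_p,\qquad x_j=\sum_{i<p}A_{ji}x_i+h_jb_p\quad(j>p).$$

Then $m_1=1+O(\gamma^2)$, and the other $m_i$ are $O(\gamma^2)$. Write $t$ for the last coordinate of $\theta$, and define $t^*$ by $\eta t^*=y_p-\sum_{i<p}m_iy_i$. Then

$$r_p=\sum_{i<p}m_ir_i+g,\qquad g=\eta(t^*-t).\tag{12}$$

The equations defining $u^*$ become

$$(u_p^*+s)\eta+\sum_{j>p}(\bar u_j+s)h_j=0,\qquad u_i^*=\alpha_i-m_iu_p^*\quad(i<p),\tag{13}$$

where $\alpha_i$ depends only on $m_i$ and the $A_{ji}$. Put $\alpha=1+\bar u_1\in(0,2)$. By (7), $\alpha_1=\alpha+O(\gamma^2)$ and $\alpha_i=\bar u_i+O(\gamma^2)$ for $1<i<p$.

Consider the event that the data lie in $\mathcal N_A$ and

$$c_0/\ell\le\eta\le2c_0/\ell,\qquad 1\le t^*\le2,\qquad 1+\delta\le u_1^*\le1+2\delta.\tag{14}$$

The constant $c_0$ is chosen in Step 4.

Fix all entries except $x_{pp}$, $y_p$, and $x_{p+1,p}$ within $\gamma^3$ of their reference values. This fixes the $m_i$ and $A_{ji}$. By (13), conditions (14) place the three remaining entries successively in intervals of lengths $c_0/\ell$, $\eta$, and $\eta\delta/[m_1(1+s)]$. Each interval is within $O(\gamma^3+\eta)$ of the reference value, so the data remain in $\mathcal N_A$. Fubini's theorem shows that the event has probability at least $c\delta\ell^{-3}$, with $c$ depending on $\gamma$ and $c_0$.

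We work on this event from now on. By (13), $u_p^*=\bar u_1+O(\gamma^2+\delta)$. Thus $|u_i^*|\le1-c$ for $2\le i\le p$.

*Step 2: A set of inaccurate points.* Let

$$\mathcal R=\{\theta:\ |r_i|\le3\gamma\text{ for }i<p,\ |t|\le5\}.$$

On $\mathcal R$ we have $r_j=\bar y_j-\bar x_{jp}t+O(\gamma)$, so $c\le\bar u_jr_j\le C$ for $j>p$. Also $\theta^*\in\mathcal R$.

Put $\Lambda=(u_1^*-1)\eta/m_1\ge\delta\eta/2$. In (11), use $|r_1|\ge r_1$ and eliminate $r_1$ by (12). For $\theta\in\mathcal R$ this gives

$$2L(\theta)-2L(\theta^*)\ge-\Lambda(t-t^*)+\sum_{i=2}^p(1-|u_i^*|-C\delta)|r_i|\ge-\Lambda(t-t^*).$$

Equality holds at the point of $\mathcal R$ with $r_2=\dots=r_p=0$ and $t=t^*+2$. Every point of $\mathcal R$ with $t\le t^*+1$ therefore has excess at least $\Lambda/2$, and in particular is not a minimizer.

Both conclusions of the proposition will follow if we show that $\tilde\theta$ lies in the smaller set

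$$\mathcal R_0=\{\theta:\ |r_i|\le5\gamma/2\text{ for }i<p,\ -1/2\le t\le t^*+1/2\}.$$

*Step 3: One iteration.* Suppose $\theta^k\in\mathcal R$. Omit the superscript $k$, and let $\Delta$ denote the change from iteration $k$ to $k+1$. Put

$$Z=\sum_{i<p}w_i,\qquad \mu=u_p-u_p^*,\qquad J=\epsilon+\sum_{i<p}|\Delta r_i|.$$

For $j>p$,

$$u_j-u_j^*=\Delta r_j/w_j+O(\epsilon)=-h_j\Delta t/w_j+O(J).$$

Expanding (10) in the basis $x_1,\dots,x_{p-1},b_p$ yields

$$\Delta t=\kappa\eta\mu+O(J),\qquad u_i=u_i^*-m_i\mu+O(\eta|\mu|+J)\quad(i<p),\tag{15}$$

where $\kappa=(\sum_{j>p}h_j^2/w_j)^{-1}\in[c,C]$.

Since $|\Delta r_i|\le(1+|u_i|)w_i$ and $\epsilon\le Z$, we have $J\le CZ(1+|\mu|+J)$. Because $Z=O(\gamma)$, it follows that $J\le CZ(1+|u_p|)$. Now apply (12) at iteration $k+1$, using (15) and $r_i^{k+1}=u_iw_i$. The result is

$$u_p\Big(w_p+\sum_{i<p}m_i^2w_i+\kappa\eta^2\Big)=g+\sum_{i<p}m_i\alpha_iw_i+\kappa\eta^2u_p^*+O\big(Z(\eta+Z)(1+|u_p|)\big).\tag{16}$$

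*Step 4: The slow drift.* Suppose that $\theta^k\in\mathcal R_0$, that $g\ge\eta^2/\gamma$, and that $w_i\le2r_p$ for all $i<p$. By (9), these conditions hold at $k=0$.

Put $W=w_1/r_p\le2$ and $G=g/r_p>0$. Equation (12) gives $|G-1|\le W+O(\gamma)$. Hence $\eta^2/r_p$ and $\epsilon/r_p$ are $O(\gamma)$. Dividing (16) by $r_p$ and then using (15), we obtain

$$u_p=\frac{G+\alpha W}{1+W}+O(\gamma),\qquad u_1=\frac{\alpha-G}{1+W}+O(\gamma),\qquad u_i=\bar u_i+O(\gamma)\quad(1<i<p).\tag{17}$$

The bounds $\max(0,1-W)-O(\gamma)\le G\le1+W+O(\gamma)$ imply

$$\alpha/3-1-O(\gamma)\le u_1\le\alpha/2+O(\gamma),\qquad u_p\ge\alpha/2-O(\gamma).$$

Thus $|u_i|\le\lambda$ for all $i<p$, with a constant $\lambda<1$.

The conditions $w_i\le2r_p$ are preserved. For $i=1$, consider separately $G\le\alpha$ and $\alpha<G\le3+O(\gamma)$. We find

$$\frac{w_1^{k+1}}{r_p^{k+1}}\le\frac{W|\alpha-G|}{G+\alpha W}+O(\gamma)\le\max(1,\,2-2\alpha/3)+O(\gamma)<2.$$

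For $1<i<p$, the corresponding ratio is at most $4|\bar u_i|/\alpha+O(\gamma)$, which is less than 2 by (8).

As long as our three conditions hold, it follows that $w_i^k\le2\gamma\lambda^k+C\epsilon$ for $i<p$. Summing (15) gives $|t^k|\le C(\gamma+k\eta)$. By induction, the conditions hold and $|t^k|\le1/2$ for all $k\le K_0=\lfloor c_1/\eta\rfloor$, where $c_1$ is a constant. Choose $c_0$ in (14) so small that $\lambda^{K_0}\le\tau^3$.

From iteration $K_0$ onward, while $g\ge\eta^2/\gamma$, we have $Z\le C\epsilon_+\le\eta^3$. Equation (17) then gives $u_p=1+O(\gamma)$, so $\mu\ge c$. By (15), $c\eta\le\Delta t\le C\eta$. There is therefore a first iteration $K$ at which $g<\eta^2/\gamma$, and $g$ is still positive there. All iterates through $K$ lie in $\mathcal R_0$, and

$$Z_K\le C\epsilon_+,\qquad w_p^K\le2\eta^2/\gamma.$$

*Step 5: The stall.* Fix $\gamma$. Constants may now depend on $\gamma$, but not on $\gamma'$. Let $T=\lceil1/\delta\rceil$. We claim that

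$$w_p^k\le2\eta^2/\gamma\quad\text{and}\quad Z_k\le\delta\eta^3\qquad\text{for }K\le k\le K+2T+1.$$

Whenever these inequalities hold, (12) gives $|t-t^*|\le C\eta$, so $\theta^k\in\mathcal R_0$. Equation (16) reduces to

$$u_p=\frac{r_p+\kappa\eta^2u_p^*}{w_p+\kappa\eta^2}+O(\delta\eta).$$

Hence $|u_p|\le\lambda_1$ for a constant $\lambda_1<1$, and $|\mu|\le C(w_p/\eta^2+\delta\eta)$. The inequality $w_p^{k+1}\le\lambda_1w_p^k+\epsilon$ preserves the first part of the claim. Together with (15), it also gives

$$\beta_k:=\max_{i\le p}|u_i^k-u_i^*|\le C(\lambda_1^{k-K}+\delta\eta).$$

The product of the factors $1+2\delta+\beta_k$ over at most $2T+1$ such iterations is therefore bounded by $C$. Since $w_i^{k+1}\le(1+2\delta+\beta_k)w_i^k+\epsilon$, both $Z_K$ and $Z_{k+1}$ are at most

$$CT\epsilon_+\le C(\gamma')^{-2}\delta\ell^{-4}\le\delta\eta^3$$

for small $\tau$. This proves the claim by induction.

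Increase $\lambda_1$ if necessary so that $|u_i^*|+\delta\le\lambda_1<1$ for $2\le i\le p$. Since $T\ge\ell/\gamma'$, a small $\gamma'$ ensures $\lambda_1^T\le\tau^3$. Thus $\beta_k\le\delta$ for $K+T\le k\le K+2T$. We now bound the terms of (2) at iteration $K+2T$.

For row 1, we have $1\le u_1^k\le1+3\delta$ on this last stretch. If $a<\infty$, the recursion $(w_1^{k+1})^a=|u_1^k|^a(w_1^k)^a+\epsilon^a$ gives

$$T\epsilon^a\le(w_1^{K+2T})^a\le CT\epsilon_+^a.$$

At that iteration $r_1>0$, so $0\le1-\psi(r_1)\le(\epsilon/w_1)^a\le\delta$. If $a=\infty$, then instead $w_1\le C\epsilon_+$ and $\psi(r_1)=1$. In both cases row 1 contributes at most $C\epsilon_+\delta^{2-1/a}$.

For $2\le i\le p$, on the same stretch we have $w_i^{k+1}\le\lambda_1w_i^k+\epsilon$. The Lipschitz property of $w$ gives

$$|\Delta r_i^{k+1}|\le\lambda_1|\Delta r_i^k|+2\delta w_i^k.$$

Iterating these inequalities yields $|\Delta r_i^{K+2T}|\le C(\delta\epsilon+\tau^3)$. The quantity $(\Delta r_i)^2/w_i$ is bounded both by $(\Delta r_i)^2/\epsilon$ and by $2|\Delta r_i|$. Each of these rows therefore contributes at most $C(\epsilon\delta^2+\tau^3)$.

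Finally, (12) gives $|\Delta r_j|\le C\eta^{-1}\sum_{i\le p}|\Delta r_i|$ for $j>p$. Since $w_j\ge c$ and $w_i\le C\eta^2$ for $i\le p$, the remaining rows contribute at most a constant times the first $p$ rows. Altogether,

$$D_{K+2T}\le C(\epsilon\delta^{2-1/a}+\tau^3)\le C(\gamma'\tau+\tau^3)<\tau$$

when $\gamma'$ is small. The algorithm stops at or before this iteration, so $\tilde\theta\in\mathcal R_0$. ■

**Proof of Proposition 2:** Let $k$ be the stopping index, and let $\tilde r$ and $\hat r$ be the residuals at $\tilde\theta$ and $\hat\theta$. Write $u_i=u_i^k$, $w_i=w_i^k$, $\psi_i=\psi(r_i^k)$, and $d_i=|\tilde r_i-\hat r_i|$. Equation (1) gives $\sum_i(u_i+s)(\tilde r_i-\hat r_i)=0$. Since $u_i\tilde r_i=|u_i||\tilde r_i|$,

$$2\mathcal E\le\sum_i(1-|u_i|)(|\tilde r_i|-|\hat r_i|).\tag{18}$$

The stopping rule and (2) give $|u_i-\psi_i|<2\sqrt{\tau/w_i}$.

For denominator (3), put $z=\epsilon/w_i\le1$. If $a<\infty$, then $|\psi_i|=(1-z^a)^{1/a}$, so $z^a/a\le1-|\psi_i|\le z^a$. The weighted arithmetic-geometric mean inequality gives

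$$2\sqrt{\tau/w_i}=2\chi^{1-1/(2a)}(z^a)^{1/(2a)}\le2\chi+z^a/a.$$

Hence $-2\chi\le1-|u_i|\le2\chi+2z$. The same bounds hold for $a=\infty$, because then $0\le1-|\psi_i|\le z$ and $|u_i-\psi_i|\le2\chi$.

If $|u_i|\ge1$, the $i$th term of (18) is at most $2\chi d_i$. Otherwise $|\tilde r_i|\le w_i$, and the term is at most $2\chi d_i+2\epsilon$. Summation proves the first bound.

For denominator (4), put $z=2\sqrt{\tau/w_i}\le1$. Then $|\psi_i|=(1-z)^2$ and $|u_i-\psi_i|<z$, so $0<1-|u_i|<3z$. The $i$th term of (18) is at most $3z\min(w_i,d_i)\le6\sqrt{\tau d_i}$. The Cauchy–Schwarz inequality finishes the proof. ■

To average these bounds, we need to know that the objective is rarely flat. The next argument is in the spirit of the winner-gap estimates of Beier and Vöcking (2006).

**Proposition 5** *Under (A1)–(A3), there is a function $\sigma$ of $X$ alone such that $\Pr(\sigma\le z)\le Cz$ for all $z>0$ and, almost surely,*

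$$L(\theta)-L(\hat\theta)\ge\sigma\|X(\theta-\hat\theta)\|_1\quad\text{for all }\theta.$$

*In particular, $\hat\theta$ is almost surely unique.*

**Proof:** Almost surely, every $p$ rows are independent and no $p+1$ residuals vanish together. For a set $S$ of $p-1$ rows, let $h_S\ne0$ be orthogonal to those rows. Define

$$\sigma=\min\frac{\big|\sum_{j\notin S}(s\pm1)x_jh_S\big|}{2\|Xh_S\|_1},$$

where the minimum is over all $S$ and all separate choices of signs.

By linear programming, some minimizer $\hat\theta$ has a set $B$ of exactly $p$ zero residuals. Write $\theta-\hat\theta=\sum_{i\in B}f_i$, where $f_i$ is a multiple of $h_{B\setminus\{i\}}$. The directional derivative of $L$ at $\hat\theta$ is additive over this decomposition, since $f_i$ changes only the $i$th zero residual. The derivative along $f_i$ is nonnegative and has the form $-\frac12\sum_j(s\pm1)x_jf_i$. It is therefore at least $\sigma\|Xf_i\|_1$. Convexity and the triangle inequality prove the growth bound.

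Now fix $S$ and the signs. Normalize the part of $h_S$ that multiplies $\xi_j$ to have length 1. Given the rows in $S$, the variables $V_j=x_jh_S$ for $j\notin S$ are independent and have uniformly bounded densities. Unconditionally, $\mathrm E|V_j|\le2\mathrm E\|\xi_1\|$.

Single out one index $j_0\notin S$, and put $U=\sum_{j\ne j_0}|V_j|$. If the ratio defining $\sigma$ is at most $z\le(1-|s|)/4$, then $|V_{j_0}|\le CU$. Consequently $V_{j_0}$ lies in an interval of length $CzU$ determined by the other rows. This has probability at most $Cz\,\mathrm E(U)$. A union bound proves the claim for small $z$, and enlarging $C$ covers the rest. ■

**The neighborhood of data set B.** On $\mathcal N_B$, the first $p$ rows form a matrix with bounded inverse. Thus $\theta^*=O(\gamma)$, $u^*=\bar u+O(\gamma^2)$, and (11) applies. In the remaining proofs, put $\delta=1-u_p^*$.

With the other entries fixed, $\delta$ is affine in $x_{p+1,p}$, with slope $1+s+O(\gamma^2)$. Fix the other entries within $\gamma^3$ of their reference values and apply Fubini's theorem. For every Borel set $I\subset(0,\gamma^3]$, we get

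$$\Pr(\text{data}\in\mathcal N_B,\ \delta\in I)\ge c|I|,\tag{19}$$

where $c$ depends on $\gamma$. For such data, $|u_i^*|\le1-\delta$ for all $i\le p$. Equation (11) shows that $\hat\theta=\theta^*$ and

$$2\mathcal E\ge\delta\sum_{i\le p}|\tilde r_i|.\tag{20}$$

**Proof of Proposition 3:** Because $L(\hat\theta)\le\|e\|_1$ and $L\ge c\|r\|_1$,

$$d\le C(\mathcal E+\|e\|_1).\tag{21}$$

Suppose first that $\chi$ is below a small constant. Proposition 2 and (21) give $\mathcal E\le2n\epsilon+C\chi\|e\|_1$. If $\sigma\ge2\chi$, Propositions 2 and 5 give the stronger bound $\mathcal E\le2n\epsilon$. Since $\sigma$ and $e$ are independent, $\mathrm E(\mathcal E)\le2n\epsilon+C\chi^2$.

For larger $\chi$, note that $c\|r\|_1-C\le L_w\le\|r\|_1$ uniformly in $\epsilon\le1$. Descent gives $\mathcal E\le C(1+\|r^0\|_1)$, which has finite mean under either starting rule. This proves the upper bound in (5).

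We next show that $\mathrm E(\mathcal E)\ge c\epsilon$. Fix $\gamma$, take the data in $\mathcal N_B$ with $\gamma^3/2\le\delta\le\gamma^3$, and multiply their responses by a large constant $Y$. The resulting set has positive probability, and (20) still holds on it.

Suppose that $|\tilde r_i|<\epsilon/2$ for all $i\le p$. Then $\bar u_j\tilde r_j\ge cY-C$ for $j>p$. At the stopping index, $|\tilde r_j|\le w_j+2\sqrt{\tau w_j}$, so $w_j\ge cY$ for large $Y$. It follows from the stopping rule that $|u_j|=1+O(Y^{-1/2})$, and $u_j$ has sign $\bar u_j$. Equation (10) now gives $u_p\ge1/2$ for large $Y$. Hence $\tilde r_p=u_pw_p\ge\epsilon/2$, a contradiction. By (20), $\mathcal E\ge c\epsilon$ on this set.

If $\epsilon>\chi_0^2\ell^{-4}$, this proves the lower bound in (5). Otherwise Proposition 1 proves it.

Finally, put $\omega=2a/(2a-1)\in[1,2]$. For every $\epsilon$,

$$\epsilon+\ell^{-4}(\tau/\epsilon)^\omega\ge(\tau^\omega\ell^{-4})^{1/(1+\omega)}\ge\tau^{2a/(4a-1)}\ell^{-2}.$$

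This gives the lower bound in (6) when $\chi_0=\chi$. When $\chi_0=1/\ell$, the bound $c\ell^{-6}$ is stronger. Substituting $\epsilon=\tau^{2a/(4a-1)}$ in (5) gives the upper bound. ■

**Proof of Proposition 4:** For (a), Propositions 2 and 5 give $\mathcal E\le9n\tau/\sigma$. Proposition 2 and (21) give $\mathcal E\le C\sqrt\tau(1+\|e\|_1)$. Using the first bound when $\sigma\ge\sqrt\tau$ and the second otherwise, we obtain

$$\mathrm E(\mathcal E)\le9n\tau\int_0^{\tau^{-1/2}}\Pr(\sigma<1/z)\,dz+C\sqrt\tau\,\Pr(\sigma<\sqrt\tau)\le C\tau\ell.$$

For (b), consider data in $\mathcal N_B$ with $\tau^{2\nu'}\le\delta\le\tau^{\nu'}$. The constant $\nu'\le\min(1/8,\nu/4)$ is chosen below. We will show that $\mathcal E\ge c\tau/\delta$, with constants independent of $w$. Notice that $\tau^\nu\le\delta^2$ and that $1-\psi(r)\le\tau^\nu/\min(r,1)$ for $r>0$.

*Step 1: Control of the multipliers.* Put $\lambda=(1+\max_{i<p}|\bar u_i|)/2$, and define $Z_k$ and $\beta_k$ as in the proof of Proposition 1. We claim that for all $k$,

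$$0<r_p^k\le2\gamma,\qquad w_i^k\le2\gamma\lambda^k+\tau^\nu/(1-\lambda)\quad(i<p).$$

By (9), this holds initially. If it holds at iteration $k$, then $\theta^k=O(\gamma)$, so the residuals with $j>p$ keep their signs and are bounded away from zero. Equation (10) gives

$$\beta_k\le C\Big(\sum_{i\le p}|\Delta r_i|+\tau^\nu\Big)\le C\big[(2+\beta_k)Z_k+(\delta+\beta_k)w_p^k+\tau^\nu\big].$$

Absorbing the terms in $\beta_k$, we obtain

$$\beta_k\le C\gamma\lambda^k+\delta/2.\tag{22}$$

Thus $|u_i^k|\le\lambda\le u_p^k$ for $i<p$, which preserves the bound on $w_i^k$ and the sign of $r_p^k$. Also

$$r_p^{k+1}\le(1-\delta/2+C\gamma\lambda^k)(r_p^k+\tau^\nu).$$

Iteration gives $r_p^{k+1}\le e^{C\gamma}(r_p^0+2\tau^\nu/\delta)\le2\gamma$, proving the claim.

Since $r_p^{k+1}\ge u_p^kr_p^k$, inequality (22) also gives

$$r_p^k\ge(\gamma/2)e^{-2\delta k}.\tag{23}$$

By (9) and (22), $|r_i^1|\le r_p^1$ for $i<p$. Monotonicity of $w$ then gives $w_i^k\le w_p^k$ for all $k\ge1$. We now fix $\gamma$.

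*Step 2: A bound on the decrease.* By (22), there is $k_1\le C\ln(1/\delta)$ such that $\beta_k\le\delta$ for $k\ge k_1$. We claim that

$$|\psi(r_i^k)|\ge|u_i^*|-\delta\qquad(i\le p,\ k\ge k_1).\tag{24}$$

If $\bar u_i\ne0$, then $|u_i^k|\ge|\bar u_i|/2$ at every iteration. Hence $|r_i^{k_1}|\ge\delta^{C_1}$ for a constant $C_1$. Choose $\nu'$ so small that $\tau^\nu\le\delta^{C_1+1}$. Then $|\psi(r_i^{k_1})|\ge1-\delta$, which gives (24) at $k_1$. If $\bar u_i=0$, then $i=1$, $p=2$, and there is an intercept. The intercept equation forces $u_1^*+u_2^*=1$, so $u_1^*=\delta$ and (24) is trivial.

For any denominator, $|\psi(r_i^{k+1})|$ lies between $|\psi(r_i^k)|$ and $|u_i^k|$. Indeed, if $|r_i^{k+1}|\ge|r_i^k|$, monotonicity of $\psi$ and $w$ gives

$$|\psi(r_i^k)|\le|\psi(r_i^{k+1})|\le|r_i^{k+1}|/w_i^k=|u_i^k|.$$

In the other case both inequalities reverse. This observation propagates (24) to all later iterations.

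Now let $k\ge\ell/(4\delta)-1$, so that $k-k_1\ge\ell/(5\delta)$. For each $i\le p$ there are two cases.

Suppose $|\psi(r_i^k)|>|u_i^*|+21\delta$. By the observation just made, the same inequality held at every iteration since $k_1$. Each such iteration multiplied $|r_i|$ by $|u_i|/|\psi(r_i)|\le1-20\delta$. Therefore $|r_i^k|\le\tau^4$ and $w_i^k\le\tau^4/\delta\le\tau^3$. Row $i$ contributes at most $\tau^3$ to (2).

Suppose instead that $|\psi(r_i^k)|\le|u_i^*|+21\delta$. The residual $r_i^k$ has the sign of $u_i^{k-1}$, which is the sign of $u_i^*$ unless $|u_i^*|\le\delta$. In either event, (24) and $\beta_k\le\delta$ give $|u_i^k-\psi(r_i^k)|\le24\delta$. Row $i$ contributes at most $C\delta^2w_p^k$.

The rows with $j>p$ contribute at most a constant times the first $p$ rows. Since $u_p\ge1/2$ at every iteration, $w_p^k\le4r_p^{k+2}$. We conclude that

$$D_k\le C(\delta^2r_p^{k+2}+\tau^3)\qquad\text{for }k\ge\ell/(4\delta)-1.\tag{25}$$

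*Step 3: The returned point.* Let $k^*$ be the stopping index. If $k^*\ge\ell/(4\delta)$, then $D_{k^*-1}\ge\tau$, and (25) gives $\tilde r_p\ge c\tau/\delta^2$. Otherwise (23) gives $\tilde r_p\ge c\sqrt\tau\ge c\tau/\delta^2$. In both cases (20) yields $\mathcal E\ge c\tau/\delta$. By (19),

$$\mathrm E(\mathcal E)\ge c\tau\int_{\tau^{2\nu'}}^{\tau^{\nu'}}\frac{d\delta}{\delta}=c\nu'\tau\ell.\qquad ■$$
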